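\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\RB{\mathbb{R}}
\def\MB{\mathbb{M}}
\def\OB{\mathbb{O}}
\def\TB{\mathbb{T}}
\def\FC{\mathcal{F}}
\def\AC{\mathcal{A}}
\def\CC{\mathcal{C}}

\begin{document}

\title{Robust duality for one portfolio\\ in a family of arbitrage-free markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the robust portfolio problem of \O ksendal and Sulem, model uncertainty perturbs the price process itself, and the same portfolio must be used in every model. This raises two questions:
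\begin{enumerate}
\item Does an optimal portfolio exist?
\item What is the dual problem?
\end{enumerate}
We answer both for frictionless semimartingale markets in continuous time. The family of models needs no convexity and no topology. We assume that each model has an equivalent local martingale measure. We also assume a domination condition, which holds for countable families and for families of It\^o-L\'evy processes on a common filtered space.

We first show that the portfolios with given initial capital and nonnegative wealth in all models form a convexly compact set. This gives a superreplication duality and, when the models share one fully observed filtration, an optional decomposition with one integrand for all models. In that case the dual variables are finite families of martingales $G_\mu$ such that the \emph{sum} $\sum_\mu G_\mu S_\mu$ is a local martingale.

We then treat nondecreasing concave utilities on the half-line, under a finiteness condition in each model. An optimal robust portfolio exists, and its value is that of a dual problem over mixtures of models. For finite families on a fully observed filtration and Inada utilities, the dual is attained among supermartingale deflators and is linked to the optimal wealth at all times. A dual that uses one model at a time has a strict gap, already in the Black--Scholes market.
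\end{abstract}

\section{Introduction}

This paper is about an investor who must commit to one portfolio without knowing to which price process it will be applied. We develop the existence and duality theory for this problem in continuous time and without transaction costs.

We begin with what is known for a single price process $S$ which has an equivalent local martingale measure (ELMM). The set of nonnegative claims that can be superreplicated from a given capital is closed in probability \cite{DS94}. Superreplication prices are suprema over ELMMs, and the optional decomposition theorem \cite{K,FKa} is the dynamic form of this fact. If $U$ is a utility function and
$$V(y)=\sup_{z>0}\{U(z)-zy\},$$
then under a finiteness condition an optimal portfolio exists, and its expected utility is
\begin{equation}\label{classical}
\inf_{y>0}\ \inf_{Q\ \rm ELMM}\Big\{E\Big[V\Big(y\frac{dQ}{dP}\Big)\Big]+xy\Big\},
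\end{equation}
where $x$ is the initial capital \cite{KS99,KS03}.

\O ksendal and Sulem \cite{OS} introduce model uncertainty by perturbing the drift of an It\^o-L\'evy price process:
\begin{equation}\label{Smu}
dS_\mu(t)=S_\mu(t^-)\Big[(b(t)+\mu(t))dt+\sigma(t)dB(t)+\int_\RB\gamma(t,\zeta)\tilde N(dt,d\zeta)\Big];\quad \mu\in\MB .
\end{equation}
The number of shares $\varphi(t)$ does not depend on $\mu$, and must be admissible for every $\mu$. With a penalty $c(\mu)=E[\int_0^T\rho(\mu(t))dt]$, the investor's problem is
\begin{equation}\label{introprimal}
u(x)=\sup_\varphi\inf_{\mu\in\MB}\Big\{E\Big[U\Big(x+\int_0^T\varphi\,dS_\mu\Big)\Big]+c(\mu)\Big\}.
\end{equation}
They use the maximum principle to relate saddle points, assumed to exist, to a dual problem over pairs consisting of one $\mu$ and one ELMM for $S_\mu$.

The classical theory does not apply to \eqref{introprimal}. From a maximizing sequence it produces a limit portfolio in each model, but that portfolio may depend on the model. Nor can its proofs be repeated. They switch from one portfolio to another when the second is ahead, and here a portfolio can be ahead in one model and behind in another.

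Our approach is to take limits of the portfolios themselves. In Section \ref{sec2} we prove that convex combinations of admissible portfolios converge \emph{pointwise}, up to positions that have no effect on wealth. We then prove a Fatou lemma for stochastic integrals: a pointwise limit of admissible portfolios is integrable, and its wealth dominates the lower limit of the wealths. Since a pointwise limit does not refer to any model, it serves all models at once. We obtain a compactness theorem (Theorem \ref{compact}), a superreplication theorem (Theorem \ref{super}) and an optional decomposition theorem (Theorem \ref{optional}). The standing assumptions are that each model has an ELMM, and a domination condition which is automatic for \eqref{Smu}. Neither can be dropped.

In Section \ref{sec3} we prove, under a finiteness condition in each model, that the supremum in \eqref{introprimal} is attained and that
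\begin{equation}\label{introdual}
u(x)=\inf\sum_{\mu\in F}\Big\{m_\mu E\Big[V\Big(\frac{G_\mu(T)}{m_\mu}\Big)\Big]+m_\mu c(\mu)+xG_\mu(0)\Big\}.
\end{equation}
The infimum runs over finite sets $F\subset\MB$, probability vectors $m$ on $F$, and nonnegative martingales $G_\mu$ such that
\begin{equation}\label{joint}
\sum_{\mu\in F}G_\mu S_\mu\quad\text{is a local martingale}
\end{equation}
(Theorem \ref{main}). No single $G_\mu$ has to define a martingale measure for $S_\mu$. Theorem \ref{dynamic} gives the dynamic relation between the two problems, and dual attainment when $\MB$ is finite. The dual problem of \cite{OS} corresponds to sets $F$ with one element. We show that it has a strict duality gap in the robust Merton example of that paper.

Compactness, existence and duality are proved more generally for portfolios that are functions of a prescribed observation. This covers delayed information, and feedback rules $\varphi(t,S_\mu(t^-))$ for mutually singular models. In that generality \eqref{joint} is replaced by a budget inequality.

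When uncertainty changes the probability measure and leaves the price process fixed, there is only one wealth process, and robust duality is well developed; see e.g.\ \cite{Sch}. Families of price processes with a common portfolio were studied by Chau and R\'asonyi \cite{CR}, who prove existence of optimal portfolios under proportional transaction costs. Superreplication in that setting is treated in \cite{CFR}. There, compactness comes from the bound that transaction costs put on the variation of the portfolio. Without transaction costs, existence \cite{RM} and pricing duality \cite{C} are known in discrete time, and pricing conditions that aggregate over models appear in \cite{C,CFR}. For restricted information, closedness is proved in discrete time in \cite{KaS}, while in continuous time \cite{CKT} works with the closure of the set of claims. To our knowledge, the frictionless continuous-time problem has not been solved before.

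The closest result on the technical side is the compactness principle of Delbaen and Schachermayer \cite{DS99}. For admissible integrands in one model it gives \emph{some} integrand whose integral dominates the limit. What we add is that the pointwise limit is such an integrand. The notion of convex compactness, and the use of a bounded strictly concave functional to establish it, are taken from \v Zitkovi\'c \cite{Z}.

\section{Duality for one portfolio in a family of markets}\label{sec2}

\subsection{Models, observations and portfolios}

Fix $T<\infty$, $d\ge1$, a nonempty set $\MB$ and a measurable space $\OB$. For each $\mu\in\MB$ we are given:
\begin{itemize}
\item a filtered probability space on $[0,T]$, with measure $P_\mu$ and expectation $E_\mu$, which satisfies the usual conditions and has a trivial initial $\sigma$-algebra;
\item an $\RB^d$-valued semimartingale $S_\mu$, the discounted price;
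\item a predictable $\OB$-valued process $O_\mu$, the investor's observation.
\end{itemize}
Random variables are always measurable at time $T$. We write $H\cdot S$ for the vector stochastic integral, started at $0$.

A \emph{portfolio} is a measurable map $\varphi:\OB\to\RB^d$. We abbreviate $\varphi(O_\mu)\cdot S_\mu$ to $\varphi\cdot S_\mu$. The portfolio is \emph{null in model $\mu$} if this integral exists and vanishes identically. We speak of \emph{common information} if all models share one filtered space and one measure $P$, $\OB=\Omega\times[0,T]$ carries the predictable $\sigma$-algebra, and each $O_\mu$ is the identity. Portfolios are then predictable processes, as in \cite{OS}.

Except in Examples \ref{exA1} and \ref{exA2}, we always assume the following.
\begin{itemize}
\item[(A1)] Each $S_\mu$ is a local martingale under some probability measure $Q_\mu\sim P_\mu$. We fix $Q_\mu$ and put $Z_\mu=dQ_\mu/dP_\mu$.
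\item[(A2)] There is a probability measure $\ell$ on $\OB$ such that $\ell(A)=0$ implies $1_A(O_\mu)\cdot S^i_\mu=0$ for all $\mu$ and $i$.
\end{itemize}

\begin{definition}[Admissible portfolios]
For $x\ge0$, $\AC_\mu(x)$ is the set of portfolios such that $\varphi\cdot S_\mu$ exists and
$$X_\mu^\varphi:=x+\varphi\cdot S_\mu\ge0 .$$
We put $\AC(x)=\bigcap_{\mu\in\MB}\AC_\mu(x)$. If $M$ is a nonnegative $Q_\mu$-martingale, $\AC_\mu(M)$ is defined in the same way by $M+\varphi\cdot S_\mu\ge0$.
\end{definition}

Unlike \cite{OS}, we allow wealth to reach zero and impose no square integrability.

\begin{remark}\rm
Condition (A2) holds in the following cases.
\begin{enumerate}
\item $\MB$ is countable. Take any $\ell$ that dominates the measures $\ell_\mu$ defined below.
\item Information is common and all $S_\mu$ are It\^o-L\'evy processes, with arbitrary drifts, volatilities and jump coefficients. Take $\ell=P\otimes dt/T$. The same choice works if $\OB$ carries the predictable $\sigma$-algebra of a smaller filtration, e.g.\ a delayed one.
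\item $O_\mu(t)=(t,S_\mu(t^-))$, each $S_\mu$ is an It\^o-L\'evy process, and $S_\mu(t)$ has a density for a.e.\ $t$. Take $\ell$ equivalent to Lebesgue measure. An example is the family of all Black--Scholes models, whose laws are not dominated.
\end{enumerate}
In the setting \eqref{Smu}, condition (A1) restricts $\MB$ to perturbations that create no arbitrage.
\end{remark}

Put $[S_\mu]=\sum_i[S^i_\mu,S^i_\mu]$, and let $a_\mu$ be the matrix process $d[S^i_\mu,S^j_\mu]/d[S_\mu]$. We choose it positive semidefinite with trace one. Define the finite measures
$$\lambda_\mu(d\omega,dt)=\frac{d[S_\mu](t)\,Q_\mu(d\omega)}{1+[S_\mu](T)},\qquad \ell_\mu=\lambda_\mu\circ O_\mu^{-1}.$$
By (A2), $\ell_\mu\ll\ell$.

\begin{lemma}\label{null}
There are measurable maps $\Sigma_\mu$ from $\OB$ to the positive semidefinite matrices, and a countable set $J_0\subset\MB$, with the following properties.
\begin{enumerate}
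\item $\varphi$ is null in model $\mu$ if and only if $\Sigma_\mu\varphi=0$ $\ell$-a.e.
\item If $a_\mu\varphi_n(O_\mu)$ converges $\lambda_\mu$-a.e., then $\Sigma_\mu\varphi_n$ converges $\ell$-a.e.
\item A portfolio that is null in every model of $J_0$ is null in every model.
\end{enumerate}
\end{lemma}

\dproof
Disintegrate the image of $\lambda_\mu$ under $(O_\mu,a_\mu)$ as $\ell_\mu(do)\kappa_\mu(o,da)$, where $\kappa_\mu$ is a probability kernel, and put
$$\Sigma_\mu(o)=\frac{d\ell_\mu}{d\ell}(o)\int a\,\kappa_\mu(o,da).$$

(i) Since $S_\mu$ is a $Q_\mu$-local martingale, $\varphi$ is null if and only if
$\int\varphi(O_\mu)^\top a_\mu\varphi(O_\mu)\,d\lambda_\mu=0$. This integral equals $\int\varphi^\top\Sigma_\mu\varphi\,d\ell$.

(ii) For fixed $o$, the matrices $a$ for which $a\varphi_n(o)$ converges form a linear space. For $\ell_\mu$-a.e.\ $o$ this space carries $\kappa_\mu(o,\cdot)$, so it contains the mean of $\kappa_\mu(o,\cdot)$.

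(iii) We use the exhaustion argument of Halmos and Savage. For countable $J$, let $\Pi_J(o)$ be the orthogonal projection onto the span of the ranges of $\Sigma_\mu(o)$, $\mu\in J$. It is measurable in $o$. The number $\int{\rm tr}\,\Pi_J\,d\ell\le d$ increases with $J$, so by taking a countable union we find $J_0$ which maximizes it. For any $\mu$ we then have $\Pi_{J_0\cup\{\mu\}}=\Pi_{J_0}$ $\ell$-a.e. Hence $\Pi_{J_0}\varphi=0$ a.e.\ implies $\Sigma_\mu\varphi=0$ a.e.
\fproof

\subsection{Compactness of the set of admissible portfolios}

\emph{Forward convex combinations} of a sequence $(f_n)$ are elements $\tilde f_n\in{\rm conv}(f_n,f_{n+1},\dots)$. Passing to them preserves limits, so by a diagonal argument we may do so countably many times. Let $\TB$ be the set of rational multiples of $T$ in $[0,T]$. The classical results that we use are stated in Appendix \ref{app}.

\begin{proposition}[Pointwise convergence of portfolios]\label{komlos}
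Let $J\subset\MB$ be countable, and let $M_\mu$, $\mu\in J$, be nonnegative $Q_\mu$-martingales. Suppose that for each $\mu\in J$ we have $\varphi_n\in\AC_\mu(M_\mu)$ for all large $n$. Then there are forward convex combinations $\tilde\varphi_n$ and portfolios $\psi_n$ such that $\psi_n-\tilde\varphi_n$ is null in every model of $J$, and $\psi_n$ converges at every point of $\OB$.
\end{proposition}

\dproof
Fix $\mu\in J$, drop it from the notation, and discard finitely many terms so that $X_n:=M+\varphi_n\cdot S\ge0$ for all $n$.

\emph{Step 1.} By Lemma \ref{AS}, every convex combination $X$ of the $X_n$ is a nonnegative $Q$-local martingale. Hence
$$\lambda(X_->k)\le Q(\sup_tX(t)>k)\le M(0)/k .$$
By Lemma \ref{DS} we may pass to forward convex combinations for which $X_{n,-}$ converges $\lambda$-a.e.\ to a finite limit. We keep the notation $\varphi_n,X_n$. In particular,
\begin{equation}\label{supX}
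\sup_nX_{n,-}<\infty\quad\lambda\text{-a.e.}
\end{equation}

\emph{Step 2.} The process $N_n=(1+X_{n,-})^{-1}\cdot X_n$ is a $Q$-local martingale, and It\^o's formula gives
$$0\le\ln(1+X_n)=\ln(1+M(0))+N_n-\Gamma_n,\qquad
\Gamma_n=\tfrac12[N_n]^c+\sum\big(\Delta N_n-\ln(1+\Delta N_n)\big).$$
By localization, $E_Q[\Gamma_n(T)]\le\ln(1+M(0))$. For $z>-1$ we have $z-\ln(1+z)\ge\frac14\min(z^2,|z|)$. Treating the jumps larger than one separately, we get
$$[N_n]^{1/2}\le1+[N_n]^c+\sum\min\big((\Delta N_n)^2,|\Delta N_n|\big)\le1+4\Gamma_n .$$
Put $\pi_n=\varphi_n(O)/(1+X_{n,-})$. Then $\pi_n\cdot S=N_n-(1+X_{n,-})^{-1}\cdot M$. Since $|a\pi_n|^2\le\pi_n^\top a\pi_n$, the Cauchy--Schwarz inequality yields
$$\int_0^T|a\pi_n|\,d[S]\le[S](T)^{1/2}\,[\pi_n\cdot S](T)^{1/2}\le[S](T)^{1/2}\big(1+4\Gamma_n(T)+[M](T)^{1/2}\big).$$
Consequently, for all $n$,
$$\int\frac{|a\varphi_n(O)|}{(1+[M](T))(1+\sup_kX_{k,-})}\,d\lambda\le2+4\ln(1+M(0)).$$
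By \eqref{supX}, $a\varphi_n(O)$ is thus bounded in $L^1$ of a finite measure equivalent to $\lambda$. By Lemma \ref{DS}, further forward convex combinations make it converge $\lambda$-a.e.

\emph{Step 3.} Do this successively for all $\mu\in J$, and let $\tilde\varphi_n$ be the diagonal sequence. By Lemma \ref{null}(ii) there is an $\ell$-null set $A$ outside which $\Sigma_\mu\tilde\varphi_n$ converges for every $\mu\in J$. For $o\notin A$, the scalar product of $\tilde\varphi_n(o)$ with any vector in the range of $\Pi_J(o)$ converges. So $\psi_n=1_{A^c}\Pi_J\tilde\varphi_n$ converges everywhere. By Lemma \ref{null}(i), $\psi_n-\tilde\varphi_n$ is null in every model of $J$.
\fproof

The next result concerns a single model. No bound on the integrands is assumed.

\begin{proposition}[Fatou lemma for stochastic integrals]\label{fatou}
Let $S$ be an $\RB^d$-valued local martingale and $M$ a nonnegative martingale under $Q$. Let $H_n$ be $S$-integrable with $M+H_n\cdot S\ge0$, and suppose that $H_n$ converges pointwise on $\Omega\times[0,T]$ to an $\RB^d$-valued process $H$. Then $H$ is $S$-integrable, $M+H\cdot S\ge0$, and
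\begin{equation}\label{fatouineq}
(H\cdot S)(t)\ge\liminf_n\,(H_n\cdot S)(t)\quad\text{a.s., for each }t\in[0,T].
\end{equation}
\end{proposition}

\dproof
Replacing $S$ by $(S,M)$ and $H_n$ by $(H_n,1)$, we may assume that $M$ is a constant $x$. It suffices to treat $t=T$. Forward convex combinations do not decrease the lower limit in \eqref{fatouineq}. By Lemmas \ref{AS} and \ref{FK} we may therefore assume that $X_n=x+H_n\cdot S$ has a Fatou limit $W$. This is a nonnegative $Q$-supermartingale with $W(0)\le x$ and $W(T)=\lim_nX_n(T)$.

The predictable sets $D_k=\{\sup_n|H_n|\le k\}$ increase to $\Omega\times[0,T]$. Put
$$C_k=(1_{D_k}H)\cdot S-1_{D_k}\cdot W .$$

\emph{Step 1: $C_k$ is nondecreasing.} Write $D=D_k$, $L_n=(1_DH_n)\cdot S$ and $L=(1_DH)\cdot S$. By dominated convergence for stochastic integrals, $L_n\to L$ uniformly on $[0,T]$ a.s.\ along a subsequence, to which we pass in this step. Let
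$$\tau_j=\inf\{t:\sup_n|L_n(t)|>j\},\qquad\inf\emptyset=\infty .$$
Then $Q(\tau_j=\infty)\to1$. Let $S'$ have components $1_{D^c}\cdot S^i$, and put
$$R_n=X_n-L_n=x+H_n\cdot S'.$$
We claim that $R_n\ge-j$ up to and including time $\tau_j$. Before $\tau_j$ this holds because $X_n\ge0$. If $(\omega,\tau_j)\in D$, then $R_n$ does not jump at $\tau_j$. Otherwise $L_n$ does not jump at $\tau_j$. In both cases the bound extends to $\tau_j$.

By Lemma \ref{AS}, the stopped processes $R_n^{\tau_j}$ are supermartingales under every ELMM for $S'$, and $Q$ is such a measure. By Lemma \ref{FK}, forward convex combinations of them have a Fatou limit $R$ with the same property. Theorem \ref{OD}, applied to $S'$, gives $R=R(0)+H'\cdot S'-C'$ with $C'$ nondecreasing. Since $1_D\cdot S'=0$, the process $1_D\cdot R=-1_D\cdot C'$ is nonincreasing.

On the event $\{\tau_j=\infty\}$ the paths of $R$ and $W-L$ coincide. By the local character of the stochastic integral, on this event
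$$1_D\cdot R=1_D\cdot(W-L)=-C_k .$$
Letting $j\to\infty$ completes the step.

\emph{Step 2: passage to the limit in $k$.} Let $A$ be the nondecreasing predictable process, null at $0$, such that $W+A$ is a $Q$-local martingale. Then $E_Q[A(T)]\le x$. The process
$$C_k-1_{D_k}\cdot A=(1_{D_k}H)\cdot S-1_{D_k}\cdot(W+A)$$
is a local martingale, so $E_Q[C_k(T)]\le x$ by localization. Moreover $C_k=1_{D_k}\cdot C_{k+1}$. Hence the measures $dC_k$ increase to a finite measure $dC$, and $C_k=1_{D_k}\cdot C$.

The semimartingale $Y=W-W(0)+C$ thus satisfies $1_{D_k}\cdot Y=(1_{D_k}H)\cdot S$ for all $k$. Integrating $1_{\{|H|\le j\}}$ against both sides and letting $k\to\infty$, we get
$$1_{\{|H|\le j\}}\cdot Y=(H1_{\{|H|\le j\}})\cdot S .$$
As $j\to\infty$, the left side converges to $Y$ in the semimartingale topology. This means that $H$ is $S$-integrable and $H\cdot S=Y$. Therefore $x+H\cdot S\ge W\ge0$.
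\fproof

\begin{theorem}[Convex compactness]\label{compact}
Assume (A1) and (A2).

\noindent{\bf a)} Every sequence in $\AC(x)$ has forward convex combinations $\tilde\varphi_n$ which, after adding portfolios that are null in every model, converge pointwise to some $\varphi\in\AC(x)$. For every $\mu\in\MB$ and $t\in[0,T]$,
$$X^\varphi_\mu(t)\ge\liminf_nX_\mu^{\tilde\varphi_n}(t)\quad\text{a.s.}$$

\noindent{\bf b)} For each $\mu\in\MB$ let $M_\mu$ be a nonnegative $Q_\mu$-martingale, and let $K_\mu\subset\AC_\mu(M_\mu)$ be convex. Suppose that $K_\mu$ is closed under pointwise limits of sequences and under addition of portfolios null in model $\mu$. If every finite intersection of the sets $K_\mu$ is nonempty, then $\bigcap_{\mu\in\MB}K_\mu\ne\emptyset$.
\end{theorem}

\dproof
{\bf a)} Apply Proposition \ref{komlos} with $J=J_0$, then Lemma \ref{null}(iii), and then Proposition \ref{fatou} in each model.

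{\bf b)} Let $J=\{\mu_1,\mu_2,\dots\}\supset J_0$ be countable and put $K_J=\bigcap_{\mu\in J}K_\mu$. Choose $\varphi_n\in K_{\mu_1}\cap\dots\cap K_{\mu_n}$. The limit given by Proposition \ref{komlos} lies in $K_J$, so $K_J\ne\emptyset$.

Fix summable weights $w_{\mu,t}>0$ and define the bounded concave functional
$$\Phi(\varphi)=-\sum_{(\mu,t)\in J_0\times\TB}w_{\mu,t}\,E_\mu\big[\exp\big(-M_\mu(t)-(\varphi\cdot S_\mu)(t)\big)\big].$$
Its supremum $s(J)$ over $K_J$ is attained. Indeed, by Lemma \ref{DS} there is a maximizing sequence for which the countably many exponents converge a.s. Proposition \ref{komlos} gives a limit in $K_J$, and this is a maximizer by Proposition \ref{fatou}. By strict concavity, the difference of two maximizers is null in every model of $J_0$, hence in every model.

Since $s(J)$ decreases with $J$, a countable union gives a set $J^*$ which minimizes it. Let $\varphi^*$ maximize $\Phi$ over $K_{J^*}$. For any $\mu$, let $\varphi'$ maximize $\Phi$ over $K_{J^*\cup\{\mu\}}$. Then $\Phi(\varphi')=s(J^*)$, so $\varphi'$ is also a maximizer over $K_{J^*}$. Thus $\varphi^*-\varphi'$ is null in model $\mu$, and $\varphi^*\in K_\mu$.
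\fproof

\subsection{Joint scenarios and superreplicability}

\begin{definition}
Let $F\subset\MB$ be finite, and let $G=(G_\mu)_{\mu\in F}$ with $0\le G_\mu\in L^1(P_\mu)$. Write $G_\mu(t)=E_\mu[G_\mu\mid\FC_t]$ and $|G|=\sum_{\mu\in F}G_\mu(0)$. We call $G$ a \emph{joint scenario} if
\begin{equation}\label{budget}
\sum_{\mu\in F}E_\mu[G_\mu X^\varphi_\mu(T)]\le x|G|\qquad\text{for all }x\ge0\text{ and }\varphi\in\bigcap_{\mu\in F}\AC_\mu(x).
\end{equation}
Under common information, we call $G$ a \emph{joint martingale density} if $\sum_{\mu\in F}G_\mu(t)S_\mu(t)$ is a local martingale.
\end{definition}

Each $Z_\mu$ alone is an example of both notions. There are others: if $S_\pm(t)=B(t)\pm t$, then $G_+=G_-=1$ is a joint martingale density, although neither price is a martingale.

Under common information, put
$$\Lambda^G=\sum_{\mu\in F}\big(G_{\mu,-}\cdot S_\mu+[G_\mu,S_\mu]\big),$$
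componentwise. By integration by parts, $G$ is a joint martingale density if and only if $\Lambda^G$ is a local martingale. If this holds and $X_\mu=x_\mu+\varphi\cdot S_\mu\ge0$ for $\mu\in F$, then
\begin{equation}\label{product}
\sum_\mu G_\mu X_\mu=\sum_\mu G_\mu(0)x_\mu+\sum_\mu X_{\mu,-}\cdot G_\mu+\varphi\cdot\Lambda^G\quad\text{is a supermartingale},
\end{equation}
by Lemma \ref{AS}. In particular, every joint martingale density is a joint scenario.

We return to general observations. Let $L^1_F=\prod_{\mu\in F}L^1(Q_\mu)$, paired with bounded $g$ by $\langle g,f\rangle=\sum_\mu E_{Q_\mu}[g_\mu f_\mu]$. Let $\CC_F$ be the convex cone of all $f\in L^1_F$ for which there is one portfolio $\varphi$ such that, for every $\mu\in F$, $\varphi\cdot S_\mu$ is a $Q_\mu$-supermartingale with terminal value at least $f_\mu$. Let $\CC_F^\circ$ be the set of bounded $g$ with $\langle g,f\rangle\le0$ for all $f\in\CC_F$.

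\begin{proposition}[Closedness]\label{closed}\
\begin{enumerate}
\item If $f_n\in\CC_F$, $f_n\ge-w$ for some $0\le w\in L^1_F$, and $f_n\to f$ a.s., then $f\in\CC_F$. In particular, $\CC_F$ is closed in $L^1_F$.
\item If $g\in\CC_F^\circ$, then $G_\mu=g_\mu Z_\mu$ defines a joint scenario. Under common information it defines a joint martingale density.
\end{enumerate}
\end{proposition}

\dproof
(i) Let $\varphi_n$ correspond to $f_n$, and put $M_\mu(t)=E_{Q_\mu}[w_\mu\mid\FC_t]$. The supermartingale property gives $\varphi_n\in\AC_\mu(M_\mu)$. Propositions \ref{komlos} and \ref{fatou} yield $\varphi\in\bigcap_{\mu\in F}\AC_\mu(M_\mu)$ with $(\varphi\cdot S_\mu)(T)\ge f_\mu\ge-w_\mu$. By Lemma \ref{AS}, $M_\mu+\varphi\cdot S_\mu$ is a $Q_\mu$-supermartingale, and hence so is $\varphi\cdot S_\mu$. Thus $f\in\CC_F$. Closedness follows because an $L^1$-convergent sequence has a dominated, a.s.\ convergent subsequence.

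(ii) The cone contains all $f\le0$, so $g\ge0$. It also contains the terminal gains of admissible portfolios, which gives \eqref{budget}. Under common information, choose a localizing sequence $\tau_k$ such that each $S_\mu^{\tau_k}$, $\mu\in F$, is a $Q_\mu$-martingale. For a stopping time $\tau\le\tau_k$, both $\pm(S^i_\mu(\tau)-S^i_\mu(0))_{\mu\in F}$ lie in $\CC_F$. Hence $\sum_\mu G_\mu(\tau)S_\mu(\tau)$ is integrable, with a mean that does not depend on $\tau$. So $\sum_\mu G_\mu S_\mu$, stopped at $\tau_k$, is a martingale.
\fproof

\begin{theorem}[Simultaneous superreplication]\label{super}
Assume (A1) and (A2). Let $f_\mu\ge0$, $\mu\in\MB$, be claims and let $x\ge0$. The following are equivalent:
\begin{enumerate}
\item There is $\varphi\in\AC(x)$ such that $X^\varphi_\mu(T)\ge f_\mu$ a.s.\ for every $\mu\in\MB$.
\item $\sum_\mu E_\mu[G_\mu f_\mu]\le x|G|$ for every joint scenario $G$.
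\end{enumerate}
Under common information it suffices to check (ii) for joint martingale densities.
\end{theorem}

\dproof
By \eqref{budget}, (i) implies (ii). Assume (ii), for either class. Taking $G=Z_\mu$ shows that $f_\mu\in L^1(Q_\mu)$. Let $F$ be finite. By Proposition \ref{closed}(ii), $\langle g,f-x\rangle\le0$ for all $g\in\CC_F^\circ$. Since $\CC_F$ is closed, the Hahn--Banach theorem gives $(f_\mu-x)_{\mu\in F}\in\CC_F$. The corresponding wealth processes are supermartingales with nonnegative terminal values, so they are nonnegative. Hence the sets
$$K_\mu=\{\varphi\in\AC_\mu(x):X^\varphi_\mu(T)\ge f_\mu\}$$
have nonempty finite intersections. They are closed under pointwise limits by Proposition \ref{fatou}, and Theorem \ref{compact}b) gives (i).
\fproof

The dynamic counterpart describes the families of processes that one portfolio can finance.

\begin{theorem}[Simultaneous optional decomposition]\label{optional}
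Assume (A1), (A2) and common information. Let $W_\mu$, $\mu\in\MB$, be nonnegative c\`adl\`ag adapted processes. The following are equivalent:
\begin{enumerate}
\item There is one portfolio $\varphi$ such that, for every $\mu\in\MB$,
$$W_\mu=W_\mu(0)+\varphi\cdot S_\mu-C_\mu\quad\text{with $C_\mu$ nondecreasing.}$$
\item $\sum_\mu G_\mu(t)W_\mu(t)$ is a supermartingale for every joint martingale density $G$.
\end{enumerate}
\end{theorem}

\dproof
(i) $\Rightarrow$ (ii): Apply \eqref{product} to $X_\mu=W_\mu+C_\mu$, and subtract the submartingales $G_\mu C_\mu$. These are integrable because $0\le C_\mu\le X_\mu$.

(ii) $\Rightarrow$ (i): Each $W_\mu$ is a $Q_\mu$-supermartingale. For $s<t$ in $\TB$, let $S_\mu^{s,t}(r)=S_\mu(r\wedge t)-S_\mu(r\wedge s)$. These processes form a family of models which again satisfies (A1) and (A2).

Fix $s<t$ and a finite set $F$. We claim that $f=(W_\mu(t)-W_\mu(s))_{\mu\in F}$ lies in the cone $\CC_F^{s,t}$ of the models $S^{s,t}_\mu$. Let $g$ be in its polar, and put $G_\mu=g_\mu Z_\mu$ and $g_\mu(r)=E_{Q_\mu}[g_\mu\mid\FC_r]$. By Proposition \ref{closed}(ii), $1_{(s,t]}\cdot\Lambda^G$ is a local martingale.

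Given $\varepsilon>0$, partition $\Omega$ into finitely many sets $A\in\FC_s$, on each of which $0\le k_\mu-g_\mu(s)\le\varepsilon$ for suitable constants $k_\mu\ge0$. For one such set put
$$\tilde g_\mu=k_\mu+1_A\big(g_\mu(t)-g_\mu(s)\big)\ge0,\qquad\tilde G_\mu=\tilde g_\mu Z_\mu .$$
Let $\eta_\mu$ be the bounded predictable process equal to $k_\mu$ on $[0,s]$, to $k_\mu-1_Ag_\mu(s)$ on $(s,t]$, and to $\tilde g_\mu$ on $(t,T]$. Computing on each of the three intervals, we find
$$\Lambda^{\tilde G}=1_{A\times(s,t]}\cdot\Lambda^G+\sum_{\mu\in F}\eta_\mu\cdot\Lambda^{Z_\mu}.$$
So $\tilde G$ is a joint martingale density for the original models, and (ii) gives $\langle1_A\tilde g,f\rangle\le0$. On $A$ we have $|\tilde g_\mu-g_\mu(t)|\le\varepsilon$. Summing over $A$ yields $\langle g,f\rangle\le\varepsilon\sum_\mu E_{Q_\mu}|f_\mu|$. Thus $\langle g,f\rangle\le0$, and the claim follows from the closedness of $\CC_F^{s,t}$.

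Now apply Theorem \ref{compact}b) to the models $S^{s,t}_\mu$, with the martingales $E_{Q_\mu}[W_\mu(s)\mid\FC_r]$, $r\in[0,T]$, and the sets defined by
$$(\varphi\cdot S_\mu^{s,t})(T)\ge W_\mu(t)-W_\mu(s).$$
They are closed by Proposition \ref{fatou}. To satisfy finitely many of these requirements, take a partition of $[0,T]$ containing all the times involved, and concatenate the portfolios given by the claim on its intervals. We obtain one $\varphi$ for which every $\varphi\cdot S_\mu-W_\mu$ is nondecreasing on $\TB$, hence on $[0,T]$.
\fproof

\section{Robust duality}\label{sec3}

\subsection{The robust primal problem and its dual}

Let $U:(0,\infty)\to\RB$ be concave and nondecreasing, and put $U(0)=U(0^+)$. Let $c:\MB\to[0,\infty)$ be any function. We add the following form of the finiteness condition of \cite{KS03}.
\begin{itemize}
\item[(A3)] $E_\mu[V^+(yZ_\mu)]<\infty$ for all $y>0$ and $\mu\in\MB$.
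\end{itemize}
No uniformity in $\mu$ is required. The condition holds if $U$ is bounded above. It also holds if $U(z)\le C(1+z^p)$ for some $p\in(0,1)$ and $E_\mu[Z_\mu^{-p/(1-p)}]<\infty$ for each $\mu$.

For $\xi\ge0$, any event $A$ and any $y>0$, we have
$$E_\mu[U^+(\xi)1_A]\le E_\mu[V^+(yZ_\mu)1_A]+yE_{Q_\mu}[\xi].$$
So $U^+$ is uniformly integrable on bounded subsets of $L^1_+(Q_\mu)$. By Fatou's lemma,
\begin{equation}\label{usc}
\limsup_nE_\mu[U(\xi_n)]\le E_\mu[U(\xi)]\quad\text{if $\xi_n\ge0$ is bounded in $L^1(Q_\mu)$ and $\xi_n\to\xi$ a.s.}
\end{equation}

\begin{definition}
For $x>0$, the \emph{robust primal problem} is
\begin{equation}\label{primal}
u(x)=\sup_{\varphi\in\AC(x)}\inf_{\mu\in\MB}I(\varphi,\mu),\qquad I(\varphi,\mu)=E_\mu[U(X^\varphi_\mu(T))]+c(\mu).
\end{equation}
The \emph{robust dual problem} is to minimize
\begin{equation}\label{dual}
J_x(m,G)=\sum_{\mu\in F}\Big\{E_\mu\big[V_{m_\mu}(G_\mu(T))\big]+m_\mu c(\mu)+xG_\mu(0)\Big\}
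\end{equation}
over finite sets $F\subset\MB$, probability vectors $m$ on $F$ and joint scenarios $G$ on $F$. Here
$$V_r(y)=\sup_{z>0}\{rU(z)-zy\},$$
so that $V_r(y)=rV(y/r)$ for $r>0$, and $V_0=0$.
\end{definition}

For $\varphi\in\AC(x)$ and any such $(m,G)$ we have, with $0\cdot(-\infty)=0$,
\begin{align}\label{weak}
\inf_{\mu\in\MB}I(\varphi,\mu)&\le\sum_{\mu\in F}m_\mu I(\varphi,\mu)\nonumber\\
&\le\sum_{\mu\in F}\Big\{E_\mu\big[V_{m_\mu}(G_\mu(T))+G_\mu(T)X^\varphi_\mu(T)\big]+m_\mu c(\mu)\Big\}\le J_x(m,G).
\end{align}

\begin{theorem}[Existence and duality]\label{main}
Assume (A1)--(A3) and let $x>0$. Then $u(x)$ is finite, the supremum in \eqref{primal} is attained, and
\begin{equation}\label{nogap}
u(x)=\inf_{F,m}\ \sup_{\varphi\in\AC(x)}\sum_{\mu\in F}m_\mu I(\varphi,\mu)=\inf_{F,m,G}J_x(m,G).
\end{equation}
Under common information, the last infimum may be restricted to joint martingale densities.
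\end{theorem}

\dproof
Let $\alpha$ be the last infimum, over either class. By \eqref{weak} and (A3), $U(x)\le u(x)\le\alpha<\infty$. In view of \eqref{weak}, it suffices to find $\varphi\in\AC(x)$ with $I(\varphi,\mu)\ge\alpha$ for all $\mu$.

\emph{Step 1.} Fix a finite nonempty set $F$. For $0\le\xi\in L^1_F$ and $f\in L^1_F$ put
$$\Upsilon(\xi)=\min_{\mu\in F}\{E_\mu[U(\xi_\mu)]+c(\mu)\},\qquad
\Psi(f)=\sup\{\Upsilon(\xi):\xi\ge0,\ \xi-x-f\in\CC_F\},$$
with $\sup\emptyset=-\infty$. Any $\xi$ that is feasible for $f$ satisfies $E_{Q_\mu}[\xi_\mu]\le x+E_{Q_\mu}[f_\mu]$. So $\Psi<\infty$. Moreover, $\Psi$ is concave and $\Psi(0)\ge U(x)$.

Let $f_n\to f$ in $L^1_F$, and let $\xi_n$ be feasible for $f_n$ with $\Upsilon(\xi_n)\to\beta>-\infty$. Along a subsequence, $f_n\to f$ a.s.\ and $|f_n|\le w\in L^1_F$. The $\xi_n$ are bounded in $L^1_F$. After passing to forward convex combinations of the pairs $(f_n,\xi_n)$, we have $\xi_n\to\xi$ a.s.\ and $\liminf\Upsilon(\xi_n)\ge\beta$. Since $\xi_n-x-f_n\ge-x-w$, Proposition \ref{closed}(i) shows that $\xi$ is feasible for $f$. By \eqref{usc}, $\Upsilon(\xi)\ge\beta$. Hence $\Psi$ is upper semicontinuous, and the supremum defining $\Psi(0)$ is attained.

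\emph{Step 2.} By the Fenchel--Moreau theorem, with $g$ ranging over bounded elements,
$$\Psi(0)=\inf_g\sup_f\{\Psi(f)-\langle g,f\rangle\}=\inf_g\ \sup_{\xi\ge0,\ h\in\CC_F}\{\Upsilon(\xi)-\langle g,\xi-x-h\rangle\}.$$
The inner supremum is infinite unless $g\in\CC_F^\circ$. For such $g$ let $G_\mu=g_\mu Z_\mu$. Take $h=0$ and restrict $\xi$ to be bounded and bounded away from zero. The inner supremum is then at least
$$x|G|+\sup_\xi\min_m\sum_{\mu\in F}\big\{E_\mu[m_\mu U(\xi_\mu)-G_\mu\xi_\mu]+m_\mu c(\mu)\big\}.$$
The sum is finite, concave in $\xi$, and affine in $m$ on a compact simplex. By the minimax theorem \cite{Fan} we may exchange $\sup$ and $\min$. Maximizing pointwise over $\xi_\mu\in[1/k,k]$ and letting $k\to\infty$, we see by monotone convergence that the expression equals $\min_mJ_x(m,G)$. By Proposition \ref{closed}(ii) this is at least $\alpha$. Hence $\Psi(0)\ge\alpha$.

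\emph{Step 3.} Let
$$K_\mu=\{\varphi\in\AC_\mu(x):I(\varphi,\mu)\ge\alpha\}.$$
These sets are convex. By Steps 1 and 2 their finite intersections are nonempty: if $\xi$ attains $\Psi(0)$, the portfolio associated with $\xi-x\in\CC_F$ lies in $K_\mu$ for all $\mu\in F$.

Suppose that $\varphi_n\in K_\mu$ converges pointwise to $\varphi$. Forward convex combinations make $X^{\varphi_n}_\mu(T)$ converge a.s., and do not change $\varphi$. Proposition \ref{fatou} and \eqref{usc} then give $\varphi\in K_\mu$. By Theorem \ref{compact}b), $\bigcap_\mu K_\mu\ne\emptyset$.
\fproof

\subsection{Relations between optimal portfolios and optimal scenarios}

In this subsection information is common, and $U$ is strictly increasing, strictly concave and $C^1$, with the Inada conditions $U'(0)=\infty$ and $U'(\infty)=0$.

Even for one model, the dual problem need not be attained by a martingale \cite{KS99}. We therefore enlarge its domain in the same way as there. A \emph{joint deflator} on a finite set $F$ is a family $Y=(Y_\mu)_{\mu\in F}$ of nonnegative c\`adl\`ag supermartingales such that $\sum_\mu Y_\mu X^\varphi_\mu$ is a supermartingale for all $x\ge0$ and $\varphi\in\bigcap_{\mu\in F}\AC_\mu(x)$. By \eqref{product}, joint martingale densities are joint deflators. Formula \eqref{dual} defines $J_x(m,Y)$, and \eqref{weak} remains valid.

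\begin{theorem}\label{dynamic}
Assume (A1)--(A3), common information and the above conditions on $U$. Let $x>0$.

\noindent{\bf a)} Let $m$ be a probability vector and $Y$ a joint deflator on a finite set $F\subset\MB$. Then $J_x(m,Y)=u(x)$ if and only if there is $\varphi\in\AC(x)$ with the following properties.
\begin{enumerate}
\item If $m_\mu>0$, then $I(\varphi,\mu)=\inf_{\mu'\in\MB}I(\varphi,\mu')$.
\item If $m_\mu>0$, then $X^\varphi_\mu(T)=-V'(Y_\mu(T)/m_\mu)$. If $m_\mu=0$, then $Y_\mu(T)X_\mu^\varphi(T)=0$.
\item For all $t\in[0,T]$,
$$\sum_{\mu\in F}Y_\mu(t)X^\varphi_\mu(t)=E\Big[\sum_{m_\mu>0}m_\mu X^\varphi_\mu(T)\,U'(X^\varphi_\mu(T))\ \Big|\ \FC_t\Big].$$
\end{enumerate}
In that case the portfolios in $\AC(x)$ with these properties are exactly the optimal ones.

\noindent{\bf b)} If $\MB$ is finite, a pair $(m,Y)$ with $J_x(m,Y)=u(x)$ exists.
\end{theorem}

\dproof
{\bf a)} Consider \eqref{weak} with $Y$ in place of $G$. Equality in the first inequality is (i). When the terms are finite, equality in the second is (ii), by the Inada conditions. Equality in the third says that $\sum_\mu Y_\mu X^\varphi_\mu$ is a martingale, which, given (ii), is (iii).

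So if (i)--(iii) hold, then $\inf_\mu I(\varphi,\mu)=J_x(m,Y)$, and both equal $u(x)$. Conversely, suppose that $J_x(m,Y)=u(x)$. An optimal portfolio exists by Theorem \ref{main}, and every optimal portfolio gives equality throughout \eqref{weak}.

{\bf b)} By Theorem \ref{main} there is a minimizing sequence $(m_n,G_n)$ in which the $G_n$ are joint martingale densities. Adding zero components, we take $F=\MB$. For $\varepsilon>0$ we have
\begin{equation}\label{lower}
V_r(y)\ge rU(\varepsilon)-\varepsilon y .
\end{equation}
With $\varepsilon=x/2$ this gives $J_x(m_n,G_n)\ge U(x/2)+x|G_n|/2$. So $|G_n|$ is bounded.

The functional $J_x$ is jointly convex. By Lemma \ref{FK} we may thus assume that $m_n\to m$ and that each component of $G_n$ has a Fatou limit $Y_\mu$. For admissible $\varphi$, the process $\sum_\mu Y_\mu X^\varphi_\mu$ is the Fatou limit of the nonnegative supermartingales $\sum_\mu G_{n,\mu}X^\varphi_\mu$. Hence $Y$ is a joint deflator.

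The map $(r,y)\mapsto V_r(y)$ is lower semicontinuous. By \eqref{lower}, Fatou's lemma applies to $V_{m_{n,\mu}}(G_{n,\mu})+\varepsilon G_{n,\mu}$. Letting $\varepsilon\to0$, we obtain
$$E[V_{m_\mu}(Y_\mu(T))]\le\liminf_nE[V_{m_{n,\mu}}(G_{n,\mu})].$$
Since also $Y_\mu(0)\le\lim_nG_{n,\mu}(0)$, we get $J_x(m,Y)\le u(x)$. The reverse inequality follows from \eqref{weak}.
\fproof

\begin{remark}\rm
Part a) is the robust form of the replicability criterion in \cite[Section 2.1]{OS}. The claims $-V'(Y_\mu(T)/m_\mu)$ must now be replicated by one and the same portfolio.

Suppose that in the market \eqref{Smu} the optimal $Y$ is a joint martingale density with square integrable components
$$dY_\mu(t)=q_\mu(t)dB(t)+\int_\RB r_\mu(t,\zeta)\tilde N(dt,d\zeta).$$
For $m_\mu>0$, property (ii) gives $Y_\mu(t)=m_\mu E[U'(X^\varphi_\mu(T))\mid\FC_t]$. This is $m_\mu$ times the primal adjoint process of \cite{OS}. By It\^o's formula, condition \eqref{joint} reads
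$$\sum_{\mu\in F}S_\mu(t^-)\Big[(b(t)+\mu(t))Y_\mu(t^-)+\sigma(t)q_\mu(t)+\int_\RB\gamma(t,\zeta)r_\mu(t,\zeta)\nu(d\zeta)\Big]=0,$$
where $\nu$ is the L\'evy measure. So the first order condition of \cite{OS} holds for the sum over the models.
\end{remark}

\subsection{Illustrating examples}

\begin{example}[One scenario is not enough]\rm
We take up the robust Merton problem of \cite[Section 3.4]{OS}. In \eqref{Smu} let $\gamma=0$, let $b$ and $\sigma>0$ be constants, and let the filtration be Brownian. Let $U=\ln$ and $\rho(\mu)=\mu^2/2$. Put
$$\hat\pi=\frac b{1+\sigma^2},\qquad\hat\mu=-\hat\pi,$$
and assume that $\hat\pi\notin\{0,1\}$. Let $\MB$ be any set of bounded predictable processes which contains the constants $\hat\mu$ and $\hat\mu+\delta$, for some $\delta$ with $\delta(1-\hat\pi)>0$. Then (A1)--(A3) hold.

Each model is complete. So the dual problem restricted to sets $F$ with one element has the value
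$$\bar u(x)=\ln x+\inf_{\mu\in\MB}E\int_0^T\Big\{\frac{(b+\mu(t))^2}{2\sigma^2}+\frac{\mu(t)^2}2\Big\}dt=\ln x+\frac{b^2T}{2(1+\sigma^2)},$$
attained at $\hat\mu$. We claim that
$$u(x)<\bar u(x).$$
Suppose not. By Theorem \ref{main} there is then $\varphi\in\AC(x)$ with $I(\varphi,\hat\mu)\ge\bar u(x)$. This portfolio is log-optimal in model $\hat\mu$. Hence $\varphi=\hat\pi\hat X/S_{\hat\mu}$, where $\hat X$ is Merton's wealth process, a geometric Brownian motion with volatility $\hat\pi\sigma\ne0$. Since $S_{\hat\mu+\delta}(t)=e^{\delta t}S_{\hat\mu}(t)$, integration by parts gives
$$X^\varphi_{\hat\mu+\delta}(T)=e^{\delta T}\hat X(T)-\delta(1-\hat\pi)\int_0^Te^{\delta t}\hat X(t)\,dt .$$
This is negative with positive probability, which contradicts $\varphi\in\AC(x)$.

Thus the one-scenario dual overestimates the robust value, even if $\MB$ has only two elements. The portfolio that it suggests fails the admissibility hypothesis made in \cite[Section 3.3]{OS}. For $\sigma=1$ this is the portfolio found in \cite[Section 3.4]{OS}, which invests half of Merton's fraction.
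\end{example}

\begin{example}[The role of (A1)]\label{exA1}\rm
It is not enough that the family as a whole has a strictly positive joint martingale density. Under common information let $Z(t)=\exp(B(t)-t/2)$ and
$$dS_1(t)=Z(t)dt,\qquad dS_2(t)=-dt .$$
Then $(G_1,G_2)=(1,Z)$ is such a density. With $x=1$, the portfolios $\varphi_n=-nZ^{-1}1_{(0,1/n]}$ are admissible, and their terminal wealths converge a.s.\ to $(0,2)$. By Fatou's lemma, the claims $f=(0,2)$ satisfy condition (ii) of Theorem \ref{super}.

Suppose that some $\varphi\in\AC(1)$ had $X_2^\varphi(T)\ge2$. The process
$$X_1^\varphi+ZX_2^\varphi=2+X_2^\varphi\cdot Z$$
would be a nonnegative local martingale with terminal value at least $2Z(T)$, so it would equal $2Z$. Then $X_2^\varphi=2$ a.e., which is impossible because $X_2^\varphi$ is continuous and starts at $1$. So Theorems \ref{compact}a) and \ref{super} fail.
\end{example}

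\begin{example}[The role of (A2)]\label{exA2}\rm
Let $\xi_s$, $s\in\MB=(0,T]$, be independent symmetric random signs. Let $S_s=\xi_s1_{[s,T]}$, with common information given by the augmented natural filtration. Then (A1) holds. Take a set $A\subset(0,T]$ which is not Borel, and let $f_s=1+1_A(s)\xi_s$.

Any finite number of these claims can be replicated together from $x=1$, so condition (ii) of Theorem \ref{super} holds. A portfolio that superreplicates all of them from $x=1$ must satisfy $\varphi(s)=1_A(s)$ a.s.\ for each $s$. This is impossible, because $s\mapsto P(\varphi(s)=1)$ is a Borel function.
\end{example}

\appendix
\section{Results from stochastic analysis}\label{app}

We use the standard properties of vector stochastic integrals \cite{SC,P}, in particular dominated convergence and the following two facts. A predictable process $H$ is $S$-integrable if and only if $(H1_{\{|H|\le j\}})\cdot S$ converges in the semimartingale topology, and the limit is then $H\cdot S$. If two semimartingales have the same paths on an event, then so do the integrals of a bounded predictable process with respect to them, a.s.

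\begin{lemma}[{\cite[Lemma A1.1]{DS94}}]\label{DS}
On a finite measure space, let $f_n\ge0$ be measurable functions whose convex hull is bounded in measure. Then some forward convex combinations converge a.e.\ to a finite limit.
\end{lemma}

By treating the positive and negative parts of the coordinates in turn, one gets the same conclusion for $L^1$-bounded sequences with values in $\RB^d$.

\begin{lemma}[{\cite[Corollaire 3.5]{AS}}]\label{AS}
A stochastic integral with respect to a vector local martingale which is bounded below by a constant is a local martingale, and hence a supermartingale.
\end{lemma}

Suppose that $X_n(s)$ converges a.s.\ for each $s\in\TB$. The \emph{Fatou limit} of $(X_n)$ is the process
$$W(t)=\lim_{s\in\TB,\ s\downarrow t,\ s>t}\ \lim_nX_n(s)\quad(t<T),\qquad W(T)=\lim_nX_n(T).$$

\begin{lemma}[{\cite[Lemma 5.2]{FKr}}]\label{FK}
Let $X_n$ be supermartingales which are bounded below by a common constant and have bounded initial values. Then some forward convex combinations have a Fatou limit. The Fatou limit of any such sequence is a c\`adl\`ag supermartingale with $W(0)\le\lim_nX_n(0)$.
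\end{lemma}

The Fatou limit does not change under an equivalent change of measure. It is therefore a supermartingale under every equivalent measure under which all the $X_n$ are.

\begin{theorem}[Optional decomposition, {\cite[Theorem 1]{FKa}}]\label{OD}
Let $S$ be an $\RB^d$-valued semimartingale which has an ELMM, and let $W$ be a c\`adl\`ag process which is a local supermartingale under every ELMM for $S$. Then $W=W(0)+H\cdot S-C$, where $H$ is $S$-integrable and $C$ is adapted and nondecreasing.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AS} J.-P. Ansel and C. Stricker: Couverture des actifs contingents et prix maximum. Ann. Inst. H. Poincar\'e Probab. Statist. 30 (1994).

\bibitem{C} H. N. Chau: On robust fundamental theorems of asset pricing in discrete time. SIAM J. Financial Math. 15 (2024).

\bibitem{CFR} H. N. Chau, M. Fukasawa and M. R\'asonyi: Super-replication with transaction costs under model uncertainty for continuous processes. Math. Finance 32 (2022).

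\bibitem{CR} H. N. Chau and M. R\'asonyi: Robust utility maximisation in markets with transaction costs. Finance Stoch. 23 (2019).

\bibitem{CKT} C. Cuchiero, I. Klein and J. Teichmann: A fundamental theorem of asset pricing for continuous time large financial markets in a two filtration setting. Theory Probab. Appl. 65 (2020).

\bibitem{DS94} F. Delbaen and W. Schachermayer: A general version of the fundamental theorem of asset pricing. Math. Ann. 300 (1994).

\bibitem{DS99} F. Delbaen and W. Schachermayer: A compactness principle for bounded sequences of martingales with applications. Progr. Probab. 45, Birkh\"auser 1999.

\bibitem{Fan} K. Fan: Minimax theorems. Proc. Nat. Acad. Sci. USA 39 (1953).

\bibitem{FKa} H. F\"ollmer and Yu. Kabanov: Optional decomposition and Lagrange multipliers. Finance Stoch. 2 (1998).

\bibitem{FKr} H. F\"ollmer and D. Kramkov: Optional decompositions under constraints. Probab. Theory Related Fields 109 (1997).

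\bibitem{KaS} Yu. Kabanov and C. Stricker: The Dalang--Morton--Willinger theorem under delayed and restricted information. S\'eminaire de Probabilit\'es XXXIX, Springer 2006.

\bibitem{K} D. Kramkov: Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. Probab. Theory Related Fields 105 (1996).

\bibitem{KS99} D. Kramkov and W. Schachermayer: The asymptotic elasticity of utility functions and optimal investment in incomplete markets. Ann. Appl. Probab. 9 (1999).

\bibitem{KS03} D. Kramkov and W. Schachermayer: Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. Ann. Appl. Probab. 13 (2003).

\bibitem{OS} B. \O ksendal and A. Sulem: Dynamic robust duality in utility maximization. Appl. Math. Optim. 75 (2017). Section numbers refer to the version of 24 August 2015.

\bibitem{P} P. Protter: Stochastic Integration and Differential Equations. Second edition, Springer 2005.

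\bibitem{RM} M. R\'asonyi and A. Meireles-Rodrigues: On utility maximization under model uncertainty in discrete-time markets. Math. Finance 31 (2021).

\bibitem{Sch} A. Schied: Optimal investments for risk- and ambiguity-averse preferences: a duality approach. Finance Stoch. 11 (2007).

\bibitem{SC} A. N. Shiryaev and A. S. Cherny: Vector stochastic integrals and the fundamental theorems of asset pricing. Proc. Steklov Inst. Math. 237 (2002).

\bibitem{Z} G. \v Zitkovi\'c: Convex compactness and its applications. Math. Financ. Econ. 3 (2010).

\end{thebibliography}

\end{document}
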